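# Limits of validation by enclosures for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The validation test of Alefeld, Chen and Potra, with inclusion in the interior, surrounds a solution of a complementarity problem by $2n$ boxes on which an enclosure of $\min(f(x),x)$ excludes zero. We determine how many sets are needed, in the worst case, to surround the solution arbitrarily closely in this way when $x-f(x)$ has Euclidean Lipschitz constant $\delta\le 1/4$. Up to constant factors, the logarithm of this number is

- $n\log(\delta\sqrt n)$ for affine $f$ and boxes with interval slopes, once $\delta\sqrt n$ exceeds a constant;
- $\log n+\delta^4n\log(1/\delta)$ for $f$ differentiable at the solution and boxes with exact convex hulls of ranges;
- $\log n+\delta^2n$ for nonsmooth $f$ and arbitrary compact convex sets with exact convex hulls of ranges.

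The first two lower bounds are attained by symmetric positive definite linear problems.

*Mathematics Subject Classification (2020):* 65G20, 65K10, 90C33

## 1 Introduction

Given $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $f(x)\ge0$ and $x^{\mathrm T}f(x)=0$. Its solutions are the zeros of

$$F(x)=\min(f(x),x).$$

Alefeld, Chen and Potra validate such zeros by a Krawczyk operator built from an interval slope of $F$. They treat affine $f$ in [1], and nonlinear, possibly nondifferentiable $f$ in [2]. They also prove that their point slopes are nonsingular when $f$ is locally Lipschitz and strongly monotone. One may therefore hope that the test can be made to work on strongly monotone problems by a better preconditioner, a sharper enclosure, a moderate subdivision, or a domain other than a box.

Several such refinements are available. Enclosures for almost linear problems with an H-matrix are given in [4]. The existence theorems of Kantorovich, Miranda and Borsuk are compared in [3], and [8] computes the topological degree by subdividing the boundary of a box.

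Earlier negative results are of a different kind from ours. The lower bounds for degree computation in [5] concern an unknown Lipschitz function that is sampled at points. The cluster effect [6,14] concerns the accumulation of boxes caused by overestimation. For ReLU networks, [12] shows that convex relaxations lose information, and separates the partition sizes required by different relaxations. We know of no earlier lower bound that is exponential in $n$ and holds for a known, well-conditioned problem with exact convex hulls and an optimal choice of sets.

Here we prove such bounds, together with upper bounds of the same order in the exponent. We assume that $x-f(x)$ is $\delta$-Lipschitz, so that $f$ is strongly monotone with condition number at most $(1+\delta)/(1-\delta)$. We count the sets needed to surround the solution closely, when zero has to be excluded on each set by an enclosure of $F$. Table 1 lists the results.

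**Table 1.** Worst-case number $m$ of sets for $0<\delta\le1/4$

| $f$ | sets | enclosure | $m=O(n)$ if | order of $\log m$ |
|---|---|---|---|---|
| affine | boxes | any interval slope | $\delta<n^{-1/2}$ | $n\log(\delta\sqrt n)$, if $\delta\sqrt n\ge C_0$ |
| differentiable at the solution | boxes | exact convex hull | $\delta=O(n^{-1/4})$ with a small constant | $\log n+\delta^4n\log(1/\delta)$ |
| possibly nonsmooth | compact convex | exact convex hull | $\delta=O(n^{-1/2})$ | $\log n+\delta^2n$ |

For affine $f$ the test of [2] succeeds whenever $\delta<n^{-1/2}$. By the first row, no choice of interval slopes, preconditioners and subexponentially many boxes extends this range by more than a constant factor. Exact hulls on polynomially many boxes reach the order $n^{-1/4}$ and no further. For nonsmooth $f$, even polynomially many arbitrary convex sets reach only the order $\sqrt{(\log n)/n}$.

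These are bounds for methods that exclude zeros of $F$ set by set. They do not restrict other arguments, such as Banach's theorem with a known $\delta$, or tests that compare $F$ at antipodal points. The upper bounds in the last two rows count sets and ignore the cost of computing hulls. We have not optimized the constants, and the results are asymptotic.

Section 2 states the main theorem, and Sect. 3 treats interval slopes. Section 4 constructs a matrix that is used for differentiable $f$ in Sect. 5 and for nonsmooth $f$ in Sect. 6.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and co for the convex hull. The operations $|x|$ and $x_+$ are componentwise. A box is a product of compact intervals, some of which may be points. All unspecified constants are positive and absolute, and $\asymp$ means equality up to such factors.

## 2 Fences

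Throughout, $n\ge2$ and $0<\delta\le1/4$. Let $\mathcal F(n,\delta)$ be the class of all $f:R^n\to R^n$ for which $x-f(x)$ is $\delta$-Lipschitz. For such $f$,

$$F(x)=x-T(x),\qquad T(x)=(x-f(x))_+ ,$$

and $T$ is $\delta$-Lipschitz. Hence the NCP has exactly one solution $x^*$.

**Definition 2.1**

1. *A fence is a finite family of compact convex sets such that every ray $\{x^*+tz:t>0\}$, $z\neq0$, meets one of them.*
2. *A compact convex set $K$ passes the hull test if $0\notin\operatorname{co}F(K)$. Equivalently, $b^{\mathrm T}F>0$ on $K$ for some vector $b$.*
3. *A box $B$ passes the slope test if there are a point $x\in R^n$ and an interval matrix $[S]$ such that, for every $y\in B$, the box $F(x)+[S](y-x)$ contains $F(y)$ but not $0$.*

Suppose that $F(y)\in F(x)+[S](y-x)$ for all $y$ in a box $[x]$. For a nonsingular matrix $A$, the operator of [2] is

$$L=x-A^{-1}F(x)+(I-A^{-1}[S])([x]-x). \tag{2.1}$$

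**Lemma 2.1** *Every box $B\subseteq[x]$ that is disjoint from $L$ passes both tests.*

*Proof.* For $y\in B$ and $S\in[S]$ we have $y-A^{-1}(F(x)+S(y-x))\in L$. For some $i$ the $i$th sides of $B$ and $L$ are disjoint. Hence the $i$th component of $A^{-1}(F(x)+S(y-x))$ has the same strict sign for all such $y$ and $S$. Both assertions follow. □

Thus the exclusion test $L\cap[x]=\emptyset$ of [2] implies both tests. If $L\subseteq\operatorname{int}[x]$, then $x^*\in\operatorname{int}[x]$, and the $2n$ faces of $[x]$ form a fence whose members pass both tests. The inclusion test of [2] is stated as $L\subseteq[x]$. We consider the interior form, which follows whenever the test succeeds with $F(x)$ replaced by a box containing it in its interior.

Fences whose members pass the hull test are also produced by:

- Miranda's test with strict inequalities and any preconditioner;
- the sign covering of [8] on the boundary of a box around $x^*$;
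- the facets of any polytope that $y\mapsto y-A^{-1}F(y)$ maps into its interior.

Let $m_S(f)$ be the least $m$ such that every neighbourhood of $x^*$ contains a fence of at most $m$ boxes passing the slope test. Define $m_B(f)$ in the same way for boxes passing the hull test, and $m_C(f)$ for compact convex sets passing the hull test.

**Theorem 2.1** *The following estimates hold for maxima over $f\in\mathcal F(n,\delta)$.*

1. *Over affine $f$, we have $\max m_S(f)\le2n$ if $\delta\sqrt n<1$, and*
$$\log\max m_S(f)\asymp n\log(\delta\sqrt n)\quad\text{if }\delta\sqrt n\ge C_0 .$$
2. *Over $f$ that are differentiable at $x^*$,*
$$\log\max m_B(f)\asymp\log n+\delta^4n\log(1/\delta).$$
3. *Over all $f$,*
$$c\,n\,e^{c\delta^2n}\le\max m_C(f)\le5n\,e^{7\delta^2n}.$$

*The lower bounds in parts 1 and 2 hold for affine maps with symmetric matrices. That in part 3 holds for the gradient of a strongly convex piecewise quadratic function. They apply to every fence of the relevant kind within distance $1$ of $x^*$.*

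The proof is completed at the end of Sect. 6.

## 3 Interval slopes

**Example 1** Let $d$ be the largest power of two with $2d\le n$. Let $H$ be the Sylvester–Hadamard matrix of order $d$, divided by $\sqrt d$. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Put

$$f(x)=x-Nx,\qquad N=\frac\delta2\begin{pmatrix}H&-H&0\\-H&H&0\\0&0&0\end{pmatrix}.$$

Then $\|N\|=\delta$, $x^*=0$ and $F(x)=x-(Nx)_+$.

**Lemma 3.1** *In Example 1, let $t>0$, and let $Q\subseteq[0,t]^d$ be a box whose side lengths sum to at least $12t\sqrt d/\delta$. Then no box containing $Q\times Q\times\{0\}$ passes the slope test.*

*Proof.* Suppose that $F(y)\in F(x)+[S](y-x)$ on $Q\times Q\times\{0\}$. Cut the $j$th side of $Q$ at $x_j$ and $x_{d+j}$, and keep a longest piece. This gives a box $Q'$ with midpoint $q$ and radius vector $h$, where $\|h\|_1\ge2t\sqrt d/\delta$.

No component of $y-x$ changes sign on $Q'\times Q'\times\{0\}$. Hence the lower endpoint $\ell_i(y)$ of the $i$th component of $F(x)+[S](y-x)$ is an affine minorant of $F_i$ there.

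Let $y=(q,q,0)$, so that $F(y)=y\ge0$. For $i\le d$, put $v_j=\operatorname{sign}(H_{ij})h_j$ and $y^\pm=y\pm(v,-v,0)$. Then $(Ny^\pm)_i=\pm\delta\|h\|_1/\sqrt d$, and

$$\ell_i(y)\le\frac{F_i(y^+)+F_i(y^-)}2=q_i-\frac{\delta\|h\|_1}{2\sqrt d}\le0\le F_i(y).$$

The same holds for row $d+i$. In the remaining rows $F_i(y)=0$. Therefore $0\in F(x)+[S](y-x)$. □

**Theorem 3.1**

1. *Every affine $f\in\mathcal F(n,\delta)$ satisfies $m_S(f)\le2n\lceil(1+2\delta\sqrt n)^2\rceil^{n-1}$. If $\delta\sqrt n<1$, then $m_S(f)\le2n$.*
2. *In Example 1, every fence of boxes passing the slope test has at least $\frac1{33}(\delta\sqrt d/200)^{d-1}$ members.*
3. *In Example 1 with $\delta\sqrt d\ge13$, the inclusion $L\subseteq\operatorname{int}[x]$ fails for all choices of $[x]$, $x$, $A$ and slope enclosure $[S]$.*

*Proof.* 1) Let $I-N$ be the matrix of $f$. By [2, Remark 3.1], the enclosure of [2] is contained in $I-[0,1]N$. The rows of $N$ have $1$-norm at most $\delta\sqrt n$. With $A=I$ and $[x]=x+h[-1,1]^n$ we get

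$$L\subseteq x-F(x)+\delta\sqrt n\,h[-1,1]^n .$$

Thus $L\subseteq\operatorname{int}[x]$ if $\|F(x)\|_\infty<(1-\delta\sqrt n)h$, which proves the second assertion. Also $L\cap[x]=\emptyset$ if $\|F(x)\|_\infty>(1+\delta\sqrt n)h$.

From $x-x^*=F(x)+T(x)-T(x^*)$ we obtain $\|x-x^*\|\le2\|F(x)\|$, and then

$$\|x-x^*\|_\infty\le(1+2\delta\sqrt n)\|F(x)\|_\infty .$$

For the first assertion it therefore suffices to cover each face of $x^*+r[-1,1]^n$ by cubes of radius $h=r/(1+2\delta\sqrt n)^2$ centred on that face.

2) Put $\eta=12/(\delta\sqrt d)$. We may assume $\eta\le1$. Let $z,z'\in(0,1]^d$, and suppose that one member of the fence contains $t(z,z,0)$ and $st(z',z',0)$, where $t>0$ and $0<s\le1$. Lemma 3.1, applied to the box spanned by $tz$ and $stz'$, gives $\|z-sz'\|_1<\eta d$. If moreover $\|z\|_1$ and $\|z'\|_1$ differ by at most $\eta d$, then $(1-s)\|z'\|_1\le2\eta d$, and so $\|z-z'\|_1<3\eta d$.

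A $1$-norm ball of radius $3\eta d$ has volume at most $(6e\eta)^d$. A maximal $3\eta d$-separated subset of $(0,1]^d$ thus has at least $(6e\eta)^{-d}$ points. At least a fraction $\eta/2$ of them have $1$-norms in a common interval of length $\eta d$. The corresponding rays meet distinct members of the fence. Hence there are at least $(6e\eta)^{1-d}/(12e)$ members.

3) Otherwise $0\in\operatorname{int}[x]$, and all faces of $[x]$ pass the slope test. Some face contains a point $t(\mathbf1,\mathbf1,0)$ with $t>0$. It then contains $Q\times Q\times\{0\}$, where one side of $Q$ is $\{t\}$ and the others are $[0,t]$. Since $d-1\ge12d/13\ge12\sqrt d/\delta$, this contradicts Lemma 3.1. □

## 4 A map that is nonlinear in every direction

The hull test may choose a different vector $b$ for each set. We therefore need a map all of whose scalar projections are far from linear. For $W\in R^{p\times d}$ with $\|W\|\le1$, a unit vector $b$, and $0<\lambda\le1$, put

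$$\Phi_\lambda(u)=u-\lambda W^{\mathrm T}(Wu)_+,\qquad\psi_b(u)=(Wb)^{\mathrm T}|Wu| .$$

The function $\psi_b$ is even, positively homogeneous and $1$-Lipschitz. Moreover,

$$b^{\mathrm T}\Phi_\lambda(u)=a^{\mathrm T}u-\frac\lambda2\psi_b(u),\qquad a=b-\frac\lambda2W^{\mathrm T}Wb,\quad\|a\|\le1. \tag{4.1}$$

We use the following known facts.

- The unit sphere of $R^k$ has a $\rho$-net of at most $(1+2/\rho)^k$ points.
- If $X$ is standard Gaussian and $g$ is $1$-Lipschitz, then $\Pr(g(X)\le\mathbb Eg(X)-s)\le e^{-s^2/2}$ for $s\ge0$ [11].
- If $\sigma$ is a vector of independent uniform signs, then $\mathbb E|\sigma^{\mathrm T}x|\ge\|x\|/\sqrt2$ [16].
- If $Z$ is a $p\times d$ matrix of such signs and $p/d$ is fixed, then $\|Z\|/(\sqrt p+\sqrt d)\to1$ in probability as $d\to\infty$ [17].
- Centred jointly Gaussian variables satisfy $\Pr(\max_{j\le m}|X_j|\le t)\ge\prod_j\Pr(|X_j|\le t)$ [15].

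If the variances are at most $1$ and $t\ge2$, the last fact gives

$$\Pr\Big(\max_{j\le m}|X_j|\le t\Big)\ge\exp\big(-2me^{-t^2/2}\big). \tag{4.2}$$

Part 1 of the next lemma is an estimate of Kashin's type [10]. The bound on the matrix $\Gamma$ in its proof is a simple instance of a known property of kernel random matrices [7].

**Lemma 4.1** *There is $c_1\le1$ such that, for all large $d$ and $p=200d$, some $W\in R^{p\times d}$ with $\|W\|\le1$ has the following properties.*

1. *$\|v\|_1+\|W^{\mathrm T}v\|_1\ge c_1\sqrt d\,\|v\|$ for all $v\in R^p$.*
2. *For every unit vector $b$ there is a centred Gaussian vector $Y$ in $R^d$, with covariance at most $I$, such that $\mathbb E\psi_b(Y)\ge c_1\sqrt d$.*

*Proof.* Let $Z$ be a random $p\times d$ sign matrix, and let $\Theta=Z/\sqrt d$ have rows $\theta_i^{\mathrm T}$. We first establish four estimates, each of which holds with probability tending to one.

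The first is $\|Z\|\le2\sqrt p$. It gives $\|\Theta\|\le29$.

Let $Z'$ be a random sign matrix with $q$ rows, and let $x$ be a fixed unit vector. Each $|(Z'x)_i|$ has mean at least $0.7$ and second moment $1$. Hence $\mathbb Ee^{-\alpha|(Z'x)_i|}\le e^{-0.7\alpha+\alpha^2/2}$ for $\alpha>0$. The choice $\alpha=1/5$ yields

$$\Pr(\|Z'x\|_1\le q/2)\le e^{-q/50}. \tag{4.3}$$

Apply (4.3) to $Z$ on a $1/8$-net, noting that $17^de^{-4d}\to0$. Passing from the net to the sphere costs at most $\sqrt p\|Z\|/8\le p/4$. We obtain the second estimate,

$$\|\Theta b\|_1\ge50\sqrt d\,\|b\|\quad\text{for all }b. \tag{4.4}$$

Let $s=\lceil\eta d\rceil$, where the constant $\eta<1$ is so small that $\binom ps241^s\le e^{d/100}$ for large $d$. Apply (4.3) to $Z^{\mathrm T}$ on $1/120$-nets of the unit spheres of all coordinate subspaces of dimension $s$. Passing to the spheres costs at most $\sqrt d\|Z\|/120\le d/4$. This gives the third estimate,

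$$\|\Theta^{\mathrm T}v\|_1\ge\tfrac14\sqrt d\,\|v\|\quad\text{if $v$ has at most $s$ nonzero entries.} \tag{4.5}$$

Define $\Gamma_{ii}=0$ and, for $i\ne j$,

$$\Gamma_{ij}=(\theta_i^{\mathrm T}\theta_j)^2-\frac1d=\frac2{d^2}\sum_{\alpha<\beta}Z_{i\alpha}Z_{i\beta}Z_{j\alpha}Z_{j\beta}.$$

For distinct $i,j,k,l$, independence gives

$$\mathbb E\,\Gamma_{ij}\Gamma_{jk}\Gamma_{kl}\Gamma_{li}=(2/d^2)^4\binom d2=O(d^{-6}).$$

Each of the other $O(d^3)$ terms of $\mathbb E\operatorname{tr}\Gamma^4$ is $O(d^{-4})$. This follows from Hölder's inequality and $\mathbb E(\theta_1^{\mathrm T}\theta_2)^8\le105d^{-4}$. Thus $\mathbb E\operatorname{tr}\Gamma^4=O(1/d)$, and Markov's inequality gives the fourth estimate, $\|\Gamma\|\le d^{-1/8}$.

Finally, $\bar\theta=\Theta^{\mathrm T}\mathbf1/p$ satisfies $\mathbb E\|\bar\theta\|^2=1/p$. Hence $\|\bar\theta\|\le2/\sqrt p$ with probability at least $3/4$. Fix $Z$ with all five properties, and put

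$$G=\Theta-\mathbf1\bar\theta^{\mathrm T}=(I-\mathbf1\mathbf1^{\mathrm T}/p)\Theta,\qquad W=G/29 .$$

Then $\|W\|\le1$ and $\mathbf1^{\mathrm T}G=0$.

1) If $v$ has at most $s$ nonzero entries, (4.5) gives

$$\|G^{\mathrm T}v\|_1\ge\big(\tfrac14\sqrt d-2\sqrt{sd/p}\big)\|v\|\ge\tfrac1{10}\sqrt d\,\|v\| .$$

Now let $v$ be any unit vector. If $\|v\|_1\ge\sqrt s/1000$, there is nothing to prove. Otherwise write $v=v'+v''$, where $v'$ contains the $s$ entries of largest modulus. Then $\|v''\|\le\|v\|_1/\sqrt s\le1/1000$, and

$$\|G^{\mathrm T}v\|_1\ge\sqrt d\,\big(\|v'\|/10-29\|v''\|\big)\ge\sqrt d/20 .$$

2) Put $r=Gb$ and $P=\{i:r_i>0\}$. By (4.4), $\|r\|_1\ge50\sqrt d-p\|\bar\theta\|\ge20\sqrt d$. Since $\sum_i r_i=0$, we have $\sum_{i\in P}r_i\ge10\sqrt d$.

Let $g_i^{\mathrm T}$ be the rows of $G$, and take

$$Y=\frac1{29}\sum_{j\in P}\zeta_jg_j$$

with independent standard normal $\zeta_j$. The covariance of $Y$ is at most $W^{\mathrm T}W\le I$, and

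$$\mathbb E\psi_b(Y)=29^{-3}\sqrt{2/\pi}\sum_ir_i\sigma_i,\qquad\sigma_i=\Big(\sum_{j\in P}(g_i^{\mathrm T}g_j)^2\Big)^{1/2}.$$

Let $\beta=|P|/d\le200$, let $\chi$ be the indicator vector of $P$, and put $\tau_i=\sqrt{\beta+\chi_i}$. Then

$$\sum_{j\in P}(\theta_i^{\mathrm T}\theta_j)^2=\tau_i^2-\chi_i/d+(\Gamma\chi)_i,\qquad\|\Gamma\chi\|_1\le p\|\Gamma\|=o(d).$$

The matrix $GG^{\mathrm T}-\Theta\Theta^{\mathrm T}$ has rank at most two and bounded norm. Therefore

$$\sum_{i,j}\big|(g_i^{\mathrm T}g_j)^2-(\theta_i^{\mathrm T}\theta_j)^2\big|\le\|GG^{\mathrm T}-\Theta\Theta^{\mathrm T}\|_F\,\|GG^{\mathrm T}+\Theta\Theta^{\mathrm T}\|_F=O(\sqrt d),$$

where $\|\cdot\|_F$ is the Frobenius norm. It follows that $\|\sigma-\tau\|^2\le\sum_i|\sigma_i^2-\tau_i^2|=o(d)$, uniformly in $b$. Using $\sum_ir_i=0$ and $\|r\|\le29$, we conclude that

$$\sum_ir_i\sigma_i\ge\big(\sqrt{\beta+1}-\sqrt\beta\big)\sum_{i\in P}r_i-o(\sqrt d)\ge\sqrt d/4$$

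for large $d$. □

From now on $W$ is this matrix, $\varepsilon=c_1^2/36$ and $c_2=c_1/2$. The next proof uses the fact that a Gaussian point lies close to every set of not too small measure, as in Rothvoss's work on discrepancy [13].

**Lemma 4.2** *Let $V\subseteq R^d$ be a subspace of codimension at most $\varepsilon d$. Let $K\subseteq V$ be closed and convex, with standard Gaussian measure at least $e^{-\varepsilon d}$ in $V$. Then for every unit vector $b\in R^d$ there is $u\in K$ with $\psi_b(u)\ge c_2\sqrt d$.*

*Proof.* Let $X$ be standard Gaussian in $R^d$, and let $X_V$ be its projection on $V$. The $1$-Lipschitz function $\operatorname{dist}(X_V,K)$ vanishes with probability at least $e^{-\varepsilon d}$. By concentration, its mean is at most $\sqrt{2\varepsilon d}$. Also $\mathbb E\|X-X_V\|\le\sqrt{\varepsilon d}$. Hence

$$\mathbb E\operatorname{dist}(X,K)<3\sqrt{\varepsilon d}=c_2\sqrt d .$$

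Take $Y$ from Lemma 4.1. We may write $X=Y+Y'$, with $Y'$ centred and independent of $Y$. The distance to $K$ is a convex function, so Jensen's inequality gives $\mathbb E\operatorname{dist}(Y,K)\le\mathbb E\operatorname{dist}(X,K)$. Therefore

$$\sup_K\psi_b\ge\mathbb E\psi_b(Y)-\mathbb E\operatorname{dist}(Y,K)>c_2\sqrt d .\qquad□$$

## 5 Exact ranges: the differentiable case

**Example 2** Let $d=\lfloor n/201\rfloor$ be large, and let $p=200d$. Write $x=(\mathbf1+u,w,w')$ with $u\in R^d$ and $w\in R^p$, and put

$$f(x)=(u-\delta W^{\mathrm T}w,\ w-\delta Wu,\ w').$$

The matrix of $f$ is symmetric, with spectrum in $[1-\delta,1+\delta]$. The solution is $x^*=(\mathbf1,0,0)$.

We only use points with $w'=0$, and we substitute $w=\delta v$. This preserves boxes and rays. Within distance $1$ of $x^*$ we have $\mathbf1+\delta W^{\mathrm T}w\ge0$. So, apart from its zero last block, $F$ equals

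$$\Psi(u,v)=\big(u-\delta^2W^{\mathrm T}v,\ \delta(v-(Wu)_+)\big).$$

This map is positively homogeneous. On the surface $v=(Wu)_+$ it reduces to $(\Phi_{\delta^2}(u),0)$. The linear problem thus contains a nonsmooth problem with parameter $\delta^2$, which explains the fourth power in Theorem 2.1.

Let $D=[-1,1]^d\times[0,1]^p$.

**Lemma 5.1** *There is a constant $c_3$ with the following property. Let $U$ be a set of at most $c_3d$ coordinates. Let $z^0\in D$ vanish outside $U$ and satisfy $\|z^0\|^2\le c_3\delta^4d$. Then*

$$0\in\operatorname{co}\Psi(D'),\qquad D'=\{z\in D:z_U=z^0_U\}.$$

*Proof.* We take $c_3\le\varepsilon$ and reduce it further at the end. Put $Ju=(u,Wu)$.

1) Every vector orthogonal to the range of $J$ has the form $h=(-W^{\mathrm T}v,v)$. By Lemma 4.1, $\|h\|_1\ge\frac12c_1\sqrt d\|h\|$. Since $\|h_U\|_1\le\sqrt{c_3d}\,\|h\|$, we get $\|h_{U^c}\|_1\ge\frac14c_1\sqrt d\|h\|$. Consequently

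$$h^{\mathrm T}z^0\le\tau\|h_{U^c}\|_1,\qquad\tau=\frac{4\|z^0\|}{c_1\sqrt d}\le\frac12 .$$

So the box $\{z:z_U=z_U^0,\ \|z_{U^c}\|_\infty\le\tau\}$ cannot be strictly separated from the range of $J$. It therefore contains a point $Ju^0$, and

$$\|u^0\|\le\|z^0\|+\tau\sqrt d\le5c_1^{-1}\sqrt{c_3}\,\delta^2\sqrt d. \tag{5.1}$$

2) Choose a constant $\kappa\ge2$ with $402e^{-\kappa^2/2}\le\varepsilon$, and put

$$V=\{\xi:(J\xi)_U=0\},\qquad K=\{\xi\in V:\|J\xi\|_\infty\le\kappa\}.$$

The $201d$ rows of $J$ have norm at most $1$. By (4.2), the symmetric compact set $K$ satisfies the assumptions of Lemma 4.2.

For $u\in u^0+K/(2\kappa)$, the vector $Ju$ agrees with $z^0$ on $U$, and its other entries lie in $[-1,1]$. Hence $(u,(Wu)_+)\in D'$. It suffices to prove

$$0\in\operatorname{co}\Phi_{\delta^2}\big(u^0+K/(2\kappa)\big). \tag{5.2}$$

3) Given a unit vector $b$, choose $\xi\in K$ with $\psi_b(\xi)\ge c_2\sqrt d$, and let $u^\pm=u^0\pm\xi/(2\kappa)$. Since $\psi_b$ is even and $1$-Lipschitz, (4.1) gives

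$$\tfrac12b^{\mathrm T}\big(\Phi_{\delta^2}(u^+)+\Phi_{\delta^2}(u^-)\big)\le2\|u^0\|-\frac{c_2\delta^2\sqrt d}{4\kappa}.$$

By (5.1), this is negative if $c_3$ is small enough. Thus no $b$ separates $0$ from the compact convex set in (5.2). □

**Theorem 5.1**

1. *If $f\in\mathcal F(n,\delta)$ is differentiable at $x^*$, then $m_B(f)\le37n+\delta^{-800\delta^4n}$. If also $100\delta^4n\le1$, then $m_B(f)\le37n$.*
2. *Let $\delta^4n$ exceed a suitable constant. In Example 2, every fence of boxes that pass the hull test and lie within distance $1$ of $x^*$ has at least $\frac12\delta^{-c_3\delta^4d}$ members.*

*Proof.* 1) Let $N$ be the matrix $I-f'(x^*)$ with the rows for which $f_i(x^*)>x_i^*$ replaced by zero. Then $\|N\|\le\delta$. Write $y=x-x^*=(u,w)$, where $w$ collects the coordinates with $f_i(x^*)=x_i^*$. We have

$$F(x^*+y)=F_0(y)+o(\|y\|),\qquad F_0(y)=y-\big((Ny)_u,\ ((Ny)_w)_+\big). \tag{5.3}$$

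We use the coordinates $z=(u,\delta w)$. Let $B$ be a box in these coordinates on which $w\ge0$, with sides of length at most $2$ and distance at least $5\delta^2\sqrt n$ from the origin. We claim that $0\notin\operatorname{co}F_0(B)$.

Otherwise some random point of $B$ satisfies $\mathbb EF_0(y)=0$. Put $\mu=\mathbb Ey$ and $\rho=(\mathbb E\|y\|^2)^{1/2}$. Then $\|\mu\|\le\delta\rho$. Since $\mu_u=(N\mu)_u$, we also have $\|\mu_u\|\le\delta^2\rho$. Hence $\|\mathbb Ez\|\le\sqrt2\,\delta^2\rho$.

Each $u_i$ has variance at most $1$. Each $w_i$ lies in a nonnegative interval of length at most $2/\delta$, so its variance is at most $2\mu_i/\delta$. Therefore

$$\rho^2\le\|\mu\|^2+n+\frac2\delta\sqrt n\,\|\mu\|\le\frac{\rho^2}{16}+n+2\sqrt n\,\rho .$$

This gives $\rho<3\sqrt n$, and so $\|\mathbb Ez\|<5\delta^2\sqrt n$. As $\mathbb Ez\in B$, the claim follows.

Let $k=\lceil100\delta^4n\rceil\le n$. Let $\Sigma$ be the compact set of all $z$ whose $k$ entries of largest modulus have Euclidean norm $\sqrt k$. It meets every ray from the origin.

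For $z\in\Sigma$, these $k$ entries lie in a cell of the grid of mesh $1/2$ in $R^k$, and the other entries lie in $[-1,1]$. The cell has distance at least $\sqrt k/2\ge5\delta^2\sqrt n$ from the origin. It is contained in the ball of radius $3\sqrt k/2$, so a volume comparison leaves at most $13^k$ possible cells. Thus $\Sigma\cap\{w\ge0\}$ is covered by at most

$$\binom nk13^k\le(13en/k)^k$$

boxes to which the claim applies.

Enlarge these boxes slightly, keeping $0\notin\operatorname{co}F_0(B)$. By compactness there is $\eta>0$ such that every point of $\Sigma$ outside them has some $w_i\le-\eta$. Such points are covered by at most $n$ boxes $\{\|z\|_\infty\le\sqrt k,\ w_i\le-\eta\}$, on which $(F_0)_i\le-\eta$.

On each of our boxes, some linear functional of $F_0$ has a positive minimum. By (5.3) and homogeneity, the boxes pass the hull test after scaling about $x^*$ by any sufficiently small factor. Hence $m_B(f)\le n+(13en/k)^k$. For $k=1$ this is at most $37n$. Otherwise $k\le200\delta^4n$ and $13en/k\le\delta^{-4}$.

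2) Choose $z=(u,v)$ at random with independent entries. Each entry is zero with probability $1-\delta$. A nonzero $u_i$ is a uniform sign, and a nonzero $v_i$ equals $1$. Put $k=c_3\delta^4d$.

Fix a member $B$ of the fence, restricted to $w'=0$ and written in the coordinates $(u,v)$. Let $\mathcal Z$ be the set of nonzero outcomes whose rays meet $B$. We show that $\Pr(\mathcal Z)<\delta^k$.

Suppose not. Let $U$ be the set of coordinates $i$ for which $z_i$ omits one of its possible values as $z$ runs through $\mathcal Z$. Let $U_0\subseteq U$ consist of those for which the value $0$ is omitted. By independence,

$$\delta^k\le\delta^{|U_0|},\qquad\delta^k\le(1-\delta/2)^{|U|}.$$

Hence $|U_0|\le k$ and $|U|\le2k\delta^{-1}\log(1/\delta)\le c_3d$.

For each $z\in\mathcal Z$ choose $t(z)>0$ with $t(z)z\in B$. Let $t=t(z')$ be the smallest of these numbers. Define $z^0$ to be $z'$ on $U_0$ and zero elsewhere, so that $\|z^0\|^2\le k$.

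For $i\in U$, the $i$th side of $B$ contains $tz_i^0$. For $i\notin U$, all values of $z_i$ occur, so that side contains $t$ times the $i$th side of $D$. Thus $B\supseteq tD'$. By Lemma 5.1 and homogeneity, $B$ fails the hull test, a contradiction.

A fence with $m$ members therefore satisfies $m\delta^k\ge\Pr(z\ne0)\ge1-e^{-\delta d}\ge1/2$. □

*Remark 5.1* The restriction to boxes is needed in part 2. Each component of $F_0$ in (5.3) is the minimum of at most two linear functions $\ell$, and $\|F_0\|_\infty\ge\eta>0$ on the unit sphere. The convex sets $\{(F_0)_i\ge\eta\}$ and $\{\ell\le-\eta\}$, intersected with the unit ball, cover that sphere. Hence $m_C(f)\le3n$ whenever $f$ is differentiable at $x^*$.

## 6 Exact ranges: the nonsmooth case

**Example 3** Let $d=n$ be large, and put $f(\mathbf1+u)=\Phi_\delta(u)$. This map belongs to $\mathcal F(n,\delta)$. It is the gradient of the strongly convex function

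$$\tfrac12\|u\|^2-\tfrac\delta2\|(Wu)_+\|^2 .$$

The solution is $x^*=\mathbf1$, and $F=f$ for $\|u\|\le1$.

The lower bound below uses Šidák's inequality in the way that Gluskin [9] used it to estimate volumes of polytopes.

**Theorem 6.1**

1. *Every $f\in\mathcal F(n,\delta)$ satisfies $m_C(f)\le5ne^{7\delta^2n}$.*
2. *Let $\delta^2n$ exceed a suitable constant. In Example 3, every fence whose members pass the hull test and lie within distance $1$ of $x^*$ has at least $cne^{c\delta^2n}$ members.*

*Proof.* 1) Put $q=\lfloor1/(2\delta^2)\rfloor$. Split the coordinates into at most $q$ nonempty blocks, each of size at most $\lceil n/q\rceil\le4\delta^2n+1$. Choose a $1/2$-net on the unit sphere of each block. The total number of net vectors is at most $n5^{4\delta^2n+1}\le5ne^{7\delta^2n}$.

Let $K$ be the polytope defined by $a^{\mathrm T}y\le1$ for all net vectors $a$. Each block of a point $y\in K$ has norm at most $8/7$. Hence $\delta\|y\|\le\frac87\delta\sqrt q<1$. On the facet $a^{\mathrm T}y=1$ we obtain, for every $r>0$,

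$$a^{\mathrm T}F(x^*+ry)\ge r(1-\delta\|y\|)>0 .$$

The facets of $x^*+rK$ form the required fence.

2) Let the fence have $m$ members. Translate them by $-x^*$, and let $K_1,\dots,K_m$ be the closed convex cones that they generate. These cones cover $R^n$. By homogeneity there are unit vectors $b_j$ with $b_j^{\mathrm T}\Phi_\delta\ge0$ on $K_j$. Let $a_j$ correspond to $b_j$ as in (4.1).

Put $t=c_2\delta\sqrt n/4$, which we may assume is at least $2$. Suppose that

$$m\le\min\big(\tfrac14\varepsilon n\,e^{t^2/2},\ e^{\varepsilon n/2}\big). \tag{6.1}$$

By (4.2), the set $P=\{u:|a_j^{\mathrm T}u|\le t\text{ for all }j\}$ has Gaussian measure at least $e^{-\varepsilon n/2}$. So some $K_j\cap P$ has measure at least $e^{-\varepsilon n}$. By Lemma 4.2 it contains a point $u$ with $\psi_{b_j}(u)\ge c_2\sqrt n$. Then (4.1) gives

$$b_j^{\mathrm T}\Phi_\delta(u)\le t-2t<0,$$

a contradiction. Thus (6.1) is false, and the assertion follows. □

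In particular, let $\delta\sqrt n$ exceed a suitable constant in Example 3. Then no box, parallelepiped or simplex within distance $1$ of $x^*$ is mapped into its interior by $y\mapsto y-A^{-1}F(y)$, for any $A$.

*Proof of Theorem 2.1.* Part 1 follows from Theorem 3.1, since $d>n/4$ in Example 1. The upper bounds in parts 2 and 3 follow from Theorems 5.1 and 6.1.

For $f(x)=x$ we have $F(x)=x$, and every fence whose members pass the hull test has at least $n$ members. Indeed, a ray orthogonal to all the separating vectors meets no member.

This proves the lower bound in part 3 when $\delta^2n$ is bounded. It also proves the lower bound in part 2 when $\delta^4n$ is bounded, because then $\delta^4n\log(1/\delta)=O(\log n)$. In the remaining cases we use Theorem 6.1 for part 3, and the larger of $n$ and the bound of Theorem 5.1 for part 2. □
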